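# Exact relaxation of the bilinear control of eddy current equations with non-conducting materials

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the control of the time-harmonic eddy current equations, scalar potential included, by a conductivity $0\le\sigma\le\sigma_{\max}$ supported in an interior design region. For one source and one frequency, we determine the closure of the set of state–control pairs. In the limit, Ohm's law is replaced by the symmetry of a $2\times2$ matrix of integrals and one inequality for this matrix. This gives the exact relaxation of the optimal control problem. The proof rests on a characterization of effective laws. A compact nonlocal Ohm law is a limit of admissible conductivities with weak limit $\theta$ if and only if it is dominated by a tensor field $S$ with $0\le S\le\theta I$ and $\operatorname{tr}S\le2\theta$. This condition is sufficient without compactness. In particular, every symmetric nonnegative law below two thirds of the law of the solid metal is a limit of metal–air designs, and the constant $2/3$ is optimal.

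**Keywords:** bilinear control, eddy current equations, degenerate conductivity, relaxation, reachable set, nonlocal homogenization.

**MSC 2020:** 49J45, 35Q61, 35B27, 78M40

## 1 Introduction

At low frequencies, the currents induced in a conductor are governed by the eddy current equations [3]. In terms of a vector potential $y$ and a scalar potential $\varphi$, their time-harmonic form is

$$\begin{cases}\operatorname{curl}\mu^{-1}\operatorname{curl}y+\mathrm i\omega\sigma(y-\nabla\varphi)=j&\text{in }\Omega\\ \operatorname{div}y=0&\text{in }\Omega\\ y\times n=0&\text{on }\Gamma.\end{cases}\tag{1.1}$$

Throughout, $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain whose boundary $\Gamma$ is connected. The permeability $\mu$ lies between two positive constants, $\omega>0$, and $j\in L^2(\Omega;\mathbb C^3)$ is divergence-free. The conductivity $\sigma$ vanishes outside a Lipschitz domain $D$ with $\overline D\subset\Omega$. Given a target $y_d\in L^2(\Omega;\mathbb C^3)$ and $\varkappa>0$, we consider

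$$\begin{cases}\min\ F(y,\sigma):=\dfrac12\displaystyle\int_\Omega|y-y_d|^2\,dx+\dfrac\varkappa2\int_D\sigma^2\,dx\\ \text{s.t. (1.1) and }0\le\sigma\le\sigma_{\max}\text{ a.e. in }D.\end{cases}\tag{P}$$

Yousept [25] proposed this objective and these bounds for the estimation and design of discontinuous conductivities that may vanish. His state equation contains no scalar potential. For a divergence-free source, it therefore admits only those controls for which $\operatorname{div}(\sigma y)=0$, and he proves that an optimal control exists among them. Once $\varphi$ is included, every control is feasible. Insulating cuts of negligible volume can then redirect the current, and the set of state–control pairs need not be closed. We ask which fields can be approximated under the given material bound, and which problem the minimizing sequences of (P) solve.

Write $y=y_1+\mathrm iy_2$, and define $J=J_1+\mathrm iJ_2$ by $\operatorname{curl}\mu^{-1}\operatorname{curl}y+\mathrm i\omega J=j$. Suppose that $y$ satisfies the gauge and boundary conditions, and that $\theta$ is an admissible control. We prove in Theorem 5.1 that $(y,\theta)$ is a limit of state–control pairs if and only if $J$ is a square integrable field confined to $D$ and

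$$\Big(\int_D y_k\cdot J_l\,dx\Big)_{k,l=1}^2\ \text{ is symmetric and }\ \ge\ \Big(\int_D\frac{J_k\cdot J_l}{\theta}\,dx\Big)_{k,l=1}^2.\tag{1.2}$$

The symmetry says that the medium takes up no reactive power. The inequality says that, at every instant, the total power supplied covers the Joule loss of the same current in a medium of conductivity $\theta$. No pointwise relation between field and current remains. The approximating controls can be chosen to converge strongly. They can also be chosen to take only the values $0$ and $\sigma_{\max}$ and to converge weakly. Replacing Ohm's law by (1.2) is thus the exact relaxation of (P) (Corollary 5.1).

This result follows from a study of the operators $K_\sigma:y\mapsto\sigma(y-\nabla\varphi)$, which depend on neither the source nor the frequency. Let $K$ be any symmetric nonnegative operator whose values are divergence-free currents confined to $D$. We show that $K$ is a weak limit of operators $K_{\sigma_n}$ with $\sigma_n\to\theta$ whenever there is a tensor field $S$ such that

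$$(KA,A)\le\int_D SA\cdot A\,dx\quad\forall A,\qquad 0\le S\le\theta I,\qquad\operatorname{tr}S\le2\theta\tag{1.3}$$

(Theorem 3.1). For compact $K$, this condition is also necessary (Theorem 4.1). For several sources and frequencies, the analogue of (1.2) is necessary. It becomes sufficient when its right-hand side is multiplied by $3/2$, and no smaller factor works for every number of sources (Corollary 5.2). We do not characterize the noncompact limits that violate (1.3).

For conductivities bounded away from zero, effective laws are local, and relaxation is the subject of the Murat–Tartar theory; see [2]. Error estimates for coefficient control are available under gradient constraints [24] and for the full Maxwell system [11]. High contrast is known to produce multi-component and nonlocal limits [18], also in electromagnetism [7, 19, 21]; an abstract framework is given in [23]. The closest results are the closure theorems of Camar-Eddine and Seppecher for diffusion [8] and elasticity [9]. Their constructions use unbounded coefficients, whereas the bound $\sigma_{\max}$ is the central constraint here. Global power balances are used to bound the performance of electromagnetic designs [15], and local balances improve those bounds in photonics [17]. For (1.1), Theorem 5.1 shows that (1.2) cannot be improved. The constant $2/3$ is the dilute limit of the Hashin–Shtrikman bound [16], but it governs compact laws at every density. Optimal composites with two interpenetrating phases appear in [22].

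To our knowledge, neither the reachable set nor the compact effective laws had been determined under the box constraint of (P). Section 2 fixes the notation. Sections 3 and 4 treat the sufficiency and the necessity of (1.3), and Section 5 applies them to the control problem.

## 2 Notation

Let $H=L^2(D;\mathbb R^3)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Functions on $D$ are extended by zero, and $(J\otimes J')A=(J',A)J$. The divergence of a matrix field is taken by columns. We set $Y=\mathbb R^3/\mathbb Z^3$.

For a bounded Lipschitz domain $U$, let $X(U)$ be the orthogonal complement of $\nabla H^1(U)$ in $L^2(U;\mathbb R^3)$. The space $\mathcal V(U)$ of smooth, compactly supported, divergence-free fields is dense in $X(U)$ [14, Chapter I]. We write $X=X(D)$ and

$$\mathcal U_{ad}=\{\sigma\in L^\infty(D)\mid0\le\sigma\le\sigma_{\max}\},$$
$$\mathcal S(\theta)=\{S\in L^\infty(D;\mathbb R^{3\times3}_{\rm sym})\mid0\le S\le\theta I,\ \operatorname{tr}S\le2\theta\}.$$

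An *Ohm law* is a bounded, symmetric, nonnegative operator on $H$ with range in $X$. We write $K_n\rightharpoonup K$ for convergence in the weak operator topology. Bounded sets of Ohm laws are metrizable in this topology, and every bounded sequence has a subsequence converging to an Ohm law.

For $\sigma\in\mathcal U_{ad}$, let $\Pi_\sigma$ be the orthogonal projection onto $(\sqrt\sigma\,\nabla H^1(D))^\perp$, and put $K_\sigma=\sqrt\sigma\,\Pi_\sigma\sqrt\sigma$. Define $R_\sigma(J)=\int_D|J|^2/\sigma\in[0,\infty]$, with $0/0=0$. For a positive definite tensor field $S$, define $R_S(J)=\int_DS^{-1}J\cdot J$. Then $K_\sigma$ is an Ohm law, and for all $A\in H$ and $J\in X$,

$$(K_\sigma A,A)=\inf_{\varphi\in H^1(D)}\int_D\sigma|A-\nabla\varphi|^2=R_\sigma(K_\sigma A),\tag{2.1}$$
$$(K_\sigma A,A)\ge2(J,A)-R_\sigma(J).\tag{2.2}$$

If the infimum is attained at $\varphi$, then $K_\sigma A=\sigma(A-\nabla\varphi)$. Thus $K_\sigma$ extends the usual elimination of the scalar potential (cf. [4]) to all admissible controls.

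As in [25], we use the space $V=H_0(\operatorname{curl};\Omega)\cap H(\operatorname{div};\Omega)$ of complex fields and the grad–div form

$$\mathfrak a(y,v)=\int_\Omega\mu^{-1}\operatorname{curl}y\cdot\operatorname{curl}\overline v+\operatorname{div}y\operatorname{div}\overline v .$$

This form is coercive, and $V$ embeds compactly in $L^2$ [25, Section 3]. The state $y(K)\in V$ of an Ohm law, extended complex-linearly, is defined by

$$\mathfrak a(y,v)+\mathrm i\omega\int_DKy\cdot\overline v=\int_\Omega j\cdot\overline v\qquad\forall v\in V.\tag{2.3}$$

The weak solution of (1.1) is $y(\sigma):=y(K_\sigma)$.

We distinguish two modes in which $\sigma_n\in\mathcal U_{ad}$ may approximate $\theta\in\mathcal U_{ad}$:

- **(M1)** $\sigma_n\to\theta$ strongly in $L^2(D)$;
- **(M2)** $\sigma_n\in\{0,\sigma_{\max}\}$ a.e., and $\sigma_n\rightharpoonup\theta$ weakly in $L^2(D)$.

The pair $(\theta,K)$ is *attainable* in a mode if some such sequence satisfies $K_{\sigma_n}\rightharpoonup K$. By diagonalization, attainability is preserved under strong limits in $\theta$ and weak limits in $K$. Whenever $\sigma_n\rightharpoonup\theta$ and $K_{\sigma_n}\rightharpoonup K$, (2.1) gives

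$$(KA,A)\le\int_D\theta|A|^2\qquad\forall A\in H.\tag{2.4}$$

## 3 Realization of nonlocal Ohm laws

We shall build a conductor that carries prescribed currents at almost no extra cost and blocks all others. It consists of many interpenetrating sheets, connected according to a covering graph on which the unwanted fields become gradients. In this section, $y$ denotes the variable in $Y$.

The first lemma reduces currents to planar ones. It uses Schulgasser's polycrystal laminate [20]; see also [6].

**Lemma 3.1.** *Let $U$ be a bounded Lipschitz domain. Let $\hat S$ be a measurable symmetric matrix field on $U$ with finitely many values, $0<\hat S\le I$ and $\operatorname{tr}\hat S=2$. Then there are fields $P_n$ of orthogonal projections of rank two such that*

$$(P_n-\hat S)A\rightharpoonup0,\qquad\operatorname{dist}\big((P_n-\hat S)A,X(U)\big)\to0\qquad\forall A\in L^2(U;\mathbb R^3).$$

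*If $\hat S$ is constant, the values of $P_n$ can be taken among the three projections along the vectors of any given orthogonal eigenbasis.*

*Proof.* By restricting $A$ to the level sets of $\hat S$ and rotating coordinates, we may assume that $\hat S=I-\operatorname{diag}(t_1,t_2,t_3)$ is constant. Here $0\le t_i<1$ and $\sum t_i=1$.

If $f_n\rightharpoonup0$ weakly\* in $L^\infty$ and $f_n$ is independent of $x_i$, then

$$\operatorname{dist}(gf_ne_i,X(U))\to0\qquad\forall g\in L^2(U).\tag{3.1}$$

Indeed, for $g\in C_c^\infty(U)$, the gradient part $\nabla\psi_n$ satisfies $\int|\nabla\psi_n|^2=-\int f_n\psi_n\partial_ig$, which tends to zero by Rellich's theorem. The general case follows by density.

Let $a$ and $b$ be periodic characteristic functions with means $t_2/(1-t_1)$ and $t_1$. With $a_k=a(kx_1)$, set

$$\chi_1=a_kb(nx_3)+(1-a_k)b(nx_2),\quad\chi_2=a_k(1-b(nx_3)),\quad\chi_3=(1-a_k)(1-b(nx_2)).$$

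These characteristic functions sum to one, so $P=I-\operatorname{diag}(\chi_1,\chi_2,\chi_3)$ is a projection of rank two. Moreover,

$$\begin{aligned}\chi_1-t_1&=a_k(b(nx_3)-t_1)+(1-a_k)(b(nx_2)-t_1),\\ \chi_2-t_2&=-a_k(b(nx_3)-t_1)+((1-t_1)a_k-t_2),\\ \chi_3-t_3&=-(1-a_k)(b(nx_2)-t_1)-((1-t_1)a_k-t_2).\end{aligned}$$

Apply (3.1) to each term, first with $n\to\infty$ and then with $k\to\infty$. A diagonal choice over a countable dense set of fields $A$ completes the proof. □

Next we place any number of mutually insulated conductors in one period cell. A *skeleton* is a connected finite union of closed segments in $Y$ that contains a closed line in each coordinate direction.

**Lemma 3.2.** *Let $\Sigma_1,\dots,\Sigma_N$ be disjoint skeletons, $f\in(0,1]$ and $\varepsilon>0$. Let $P$ be the orthogonal projection onto $k^\perp$, where $k\in\mathbb Z^3\setminus\{0\}$. Then there are connected open sets $Y_\alpha\supset\Sigma_\alpha$ with disjoint closures, and divergence-free fields $M_\alpha\in C_c^\infty(Y_\alpha;\mathbb R^{3\times3})$, such that*

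$$\int_YM_\alpha=P,\qquad\int_Y|M_\alpha\xi|^2\le(1+\varepsilon)\frac Nf|P\xi|^2\quad\forall\xi\in\mathbb R^3,\qquad\frac1{1+\varepsilon}\le\frac Nf|\overline Y_\alpha|\le1+\varepsilon .$$

*Proof.* Take $k$ primitive, and choose disjoint open arcs $I_\alpha\subset\mathbb R/\mathbb Z$ of length $f/N$. The slab $U_\alpha=\{k\cdot y\in I_\alpha\}$ is connected. So is $U'_\alpha=U_\alpha\setminus\bigcup_{\beta\ne\alpha}\Sigma_\beta$, and this set meets $\Sigma_\alpha$.

Let $\xi\perp k$ and $g\in C_c^\infty(I_\alpha)$. We claim that $w=g(k\cdot y)\xi$ is an $L^2$-limit of divergence-free test fields in $U'_\alpha$. By de Rham's theorem, an $L^2$-field orthogonal to all these test fields has the form $\nabla\varphi$ with $\varphi\in H^1_{\rm loc}(U'_\alpha)$. Choose cutoffs $\zeta_\delta\to1$ that vanish near the skeletons and satisfy $\|\nabla\zeta_\delta\|_{L^1}=O(\delta)$. For the truncation $\varphi_T$ of $\varphi$ at height $T$,

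$$\int\zeta_\delta\,w\cdot\nabla\varphi_T=-\int\varphi_T\,w\cdot\nabla\zeta_\delta\to0\qquad(\delta\to0).$$

Letting $T\to\infty$ gives $\int w\cdot\nabla\varphi=0$, which proves the claim.

Hence $(N/f)1_{U_\alpha}\xi$ is also such a limit. The means of the approximating fields lie in $k^\perp$, because $k$ is the gradient of a single-valued function on $U_\alpha$. Approximate for a basis of $k^\perp$, and correct the means by a linear map of $k^\perp$ close to the identity. This yields $M_\alpha=M_\alpha P$ with the first two properties.

Finally, choose a connected compact set $C_\alpha\subset U'_\alpha$ that contains $\operatorname{supp}M_\alpha$ and meets $\Sigma_\alpha$. The sets $C_\alpha\cup\Sigma_\alpha$ are disjoint and connected, and we let $Y_\alpha$ be small neighborhoods of them. The upper volume bound is then clear. The lower one follows from the first two properties and the Cauchy–Schwarz inequality. □

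**Proposition 3.1.** *Let $\theta\in\mathcal U_{ad}$ and $S\in\mathcal S(\theta)$, with $\operatorname{tr}S=2\theta$ and $S\ge cI$ for some $c>0$. Let $X_0\subset X$ be a finite-dimensional subspace. In each mode, there is an attainable pair $(\theta,K)$ such that the range of $K$ lies in $X_0$ and*

$$(KA,A)\ge2(J,A)-R_S(J)\qquad\forall J\in X_0,\ A\in H.\tag{3.2}$$

*Proof.* Let $E_1,E_2,\dots$ be an orthonormal basis of $X\cap X_0^\perp$. Let $\|\cdot\|_*$ denote the $L^2$-norm in mode (M1) and the $H^{-1}$-norm in mode (M2). For given $p$ and $\varepsilon$, we construct a control $\sigma$, two-valued in mode (M2), and a linear map $T:X_0\to X$ with

$$\begin{gathered}\|\sigma-\theta\|_*\le\varepsilon,\qquad(K_\sigma E_i,E_i)\le\varepsilon\quad(i\le p),\\ \|TJ-J\|_{H^{-1}}\le\varepsilon\|J\|,\qquad R_\sigma(TJ)\le R_S(J)+\varepsilon\|J\|^2.\end{gathered}\tag{3.3}$$

This suffices. As $p\to\infty$ and $\varepsilon\to0$, the fields $TJ$ are bounded in $H$ and converge weakly to $J$. Any weak limit $K$ of the operators $K_\sigma$ annihilates every $E_i$, and satisfies (3.2) by (2.2).

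By density and orthonormalization, we may assume in proving (3.3) that $X_0$ and $E_1,\dots,E_p$ lie in $\mathcal V(D)$. Let $E$ be the $p\times3$ matrix field with rows $E_i$. All currents below depend linearly on $J\in X_0$, and parameters are fixed in their order of appearance. We call an error *small* if the choice at hand makes it as small as desired, uniformly for $\|J\|\le1$.

*Step 1: Currents on a graph.* Fix a connected compact set $D_0\subset D$ that contains all the supports, with $|D\setminus D_0|$ small. Fix $\rho>0$ and $b\in C_c^\infty(-\frac{1-\rho}2,\frac{1-\rho}2)$ such that $\int b=1$ and $\|b-1\|_{L^2(-1/2,1/2)}$ is small.

For small $r>0$, consider the points $a\in r\mathbb Z^3$ whose cubes $Q_a=a+[-r/2,r/2]^3$ meet $D_0$. They are the vertices of a connected graph $\mathcal G$ with edges $\gamma=(a,a')$, $a'=a+re_l$. A *cycle* is a real function on the edges with equal inflow and outflow at each vertex. For a field $J\in\mathcal V(D)$ supported in $D_0$, the means $z_\gamma(J)$ of $J\cdot e_l$ over the faces $Q_a\cap Q_{a'}$ form a cycle.

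With $t=(x-a)/r$, define

$$w_\gamma(x)=\Big(\int_{t_l-1}^{t_l}b\Big)\prod_{l'\ne l}b(t_{l'})\,e_l,\qquad w(z)=\sum_\gamma z_\gamma w_\gamma .$$

Then $\operatorname{div}w_\gamma=(\beta_a-\beta_{a'})/r$, where $\beta_a=\prod_lb(t_l)$. Hence $w(z)\in\mathcal V(D)$ for every cycle $z$. The support of $w_\gamma$ meets the boundaries of the cubes only in the *window* of $\gamma$, the concentric closed square of side $(1-\rho)r$ in $Q_a\cap Q_{a'}$. Near that face, $w_\gamma$ is independent of $x_l$.

The $l$th component of $w(z(J))$ equals $(J\cdot e_l+O(r))\prod_{l'\neq l}b_\#(x_{l'}/r)$, where $b_\#$ is the periodic extension of $b$. Thus $\|w(z(J))-J\|$ is small.

Choose $\tau_\gamma\in\mathbb Q^p$ with $|\tau_\gamma-rE(a)e_l|\le r^2$. By convergence of Riemann sums, $r^2\sum_\gamma\tau_\gamma z_\gamma(J)\to\int_DEJ$ as $r\to0$. The limit is zero for $J\in X_0$, and it is the $i$th unit vector for $J=E_i$. We can therefore add to $J\in X_0$ a combination of the $E_i$ of size $o(1)$, so that the resulting cycle $z$ satisfies

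$$\sum_\gamma\tau_\gamma z_\gamma=0.\tag{3.4}$$

Let $\theta_a$ and $S_a$ be the means of $\theta$ and $S$ over $Q_a$. Rational rotations are dense in $SO(3)$. After a small rotation, we may thus assume that $S_a$ has an orthogonal eigenbasis in $\mathbb Z^3$. Fix $r$ so that $r/\rho$ is small, the piecewise constant coefficients are close to $(\theta,S)$ in $L^2$, and

$$\|w(z)-J\|\quad\text{and}\quad\sum_a\int_{Q_a}S_a^{-1}w(z)\cdot w(z)-R_S(J)\quad\text{are small.}\tag{3.5}$$

*Step 2: The covering graph.* Let $\Lambda=\eta\mathbb Z^p$ be a lattice containing all $\tau_\gamma$. The covering graph has vertices $(a,s)$, $s\in\Lambda$, and edges $(\gamma,s)$ from $(a,s)$ to $(a',s+\tau_\gamma)$.

Every cycle $z$ satisfying (3.4) lifts to a finitely supported cycle $\hat z$ with $\sum_s\hat z_{\gamma,s}=z_\gamma$. To see this, note that such cycles form a space defined by rational equations, which has a basis of integer cycles. An integer cycle on a connected graph counts the net traversals of a closed walk, and the lift of this walk closes up by (3.4). We extend the lift linearly.

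We now average over translates, as in Følner's argument. With $\Lambda_L=\Lambda\cap[-L,L]^p$, put

$$\tilde z_{\gamma,s}=|\Lambda_L|^{-1}\sum_{s'\in\Lambda_L}\hat z_{\gamma,s-s'}.$$

There is a constant $L_0$, independent of $L$, with the following properties:

- $\tilde z$ is a cycle on the finite subgraph $\tilde{\mathcal G}$ spanned by the vertices with $s\in\Lambda_{L+L_0}$;
- $\tilde z$ equals $z_\gamma/|\Lambda_L|$ on every edge at a vertex with $s\in\Lambda_{L-L_0}$;
- $\tilde z=O(|\Lambda_L|^{-1})$ on all edges.

Set $N=|\Lambda_{L+L_0}|$. For $v=(a,s)$, define $J^v=\sum\tilde z_{\gamma,s'}w_\gamma$ on $Q_a$, where the sum runs over the edges at $v$. Then $J^v$ is divergence-free in $Q_a$, and $\sum_sJ^{(a,s)}=w(z)$ there. Since $|\Lambda_{L\pm L_0}|/|\Lambda_L|\to1$, (3.5) allows us to fix $L$ so that

$$N\sum_v\int_{Q_a}S_a^{-1}J^v\cdot J^v-R_S(J)\quad\text{is small.}\tag{3.6}$$

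On this graph, $E$ is nearly a gradient. Let $\ell_a(x)=E(a)(x-a)$ and $d_\gamma=\ell_{a'}+\tau_\gamma-\ell_a$. Near $Q_a$ we have $d_\gamma=O(r^2)$ and $\nabla d_\gamma=O(r)$. Choose cutoffs $\zeta_\gamma$ that equal one near the window of $\gamma$, vanish near all other windows, and satisfy $|\nabla\zeta_\gamma|\le C/(\rho r)$. Define

$$\varphi^{(a,s)}=s+\ell_a+\sum_{\gamma\text{ starting at }a}\zeta_\gamma d_\gamma .$$

If $v$ and $v'$ are adjacent, then $\varphi^v=\varphi^{v'}$ near the corresponding window. Moreover, with $C$ depending only on $E$,

$$|\nabla\varphi^v-E|\le Cr/\rho\quad\text{near }Q_a.\tag{3.7}$$

*Step 3: One conductor for each vertex.* Put $\sigma_a=\theta_a$ in mode (M1) and $\sigma_a=\sigma_{\max}$ in mode (M2). Let $f_a=\theta_a/\sigma_a$.

To every vertex $v$ of $\tilde{\mathcal G}$ and every face of its cube, assign a closed line in $Y$ normal to that face. Adjacent vertices receive the same line for their common face, and all other lines are disjoint. Join the six lines of $v$ by polygonal paths into a skeleton $\Sigma_v$, so that the $N$ skeletons over each cube are disjoint. This is possible because finitely many segments do not disconnect $Y$.

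Fix $a$, and let $P_1,P_2,P_3$ be the projections along the integer eigenvectors of $S_a$. Lemma 3.2, applied to $P_i$ with $f=f_a$ and a small $\varepsilon'$, gives sets $Y_{v,i}$ and fields $M_{v,i}$. Let $Z_v$ be the $\delta$-neighborhood of $\Sigma_v$, with one $\delta$ for all $v$ such that $Z_v\subset\bigcap_iY_{v,i}$.

For each line, choose a smooth function of mean one that is constant in the direction of the line and supported in its $\delta$-neighborhood. We denote by $\psi^\pm_{v,l}$ the function belonging to $v$ and the face $t_l=\pm1/2$.

Now apply Lemma 3.1 in $Q_a$ to $\hat S=S_a/\theta_a$ and $A^v=\hat S^{-1}J^v$, and approximate by smooth functions. We obtain functions $\chi_1,\chi_2,\chi_3\in C_c^\infty(\operatorname{int}Q_a;[0,1])$ whose supports are disjoint and fill $Q_a$ up to small measure. We also obtain $U^v\in\mathcal V(\operatorname{int}Q_a)$ such that, with $\Xi^v:=J^v+U^v-\sum_i\chi_iP_iA^v$,

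$$\|U^v\|_{H^{-1}(D)},\qquad\|\Xi^v\|_{L^2(Q_a)},\qquad\sum_i\int_{Q_a}\chi_i^2|P_iA^v|^2-\theta_a\int_{Q_a}S_a^{-1}J^v\cdot J^v\tag{3.8}$$

are small. They are small even in comparison with $N$ and the norms of the $\psi^\pm_{v,l}$, which were fixed earlier.

*Step 4: Two-scale currents.* Let $\vartheta_++\vartheta_-=1$ be smooth, with $\vartheta_\pm=1$ near $\pm1/2$. On $Q_a\times Y$, define

$$F^v_0(x,y)=\sum_i\chi_i(x)M_{v,i}(y)A^v(x)+\sum_{l,\pm}\vartheta_\pm(t_l)\,(\Xi^v(x)\cdot e_l)\,\psi^\pm_{v,l}(y)\,e_l .$$

Then $\operatorname{div}_yF_0^v=0$ and $\int_YF^v_0\,dy=J^v+U^v$. Near the face of an edge $(\gamma,s')$ at $v$, we have $F^v_0=\tilde z_{\gamma,s'}\psi(y)w_\gamma(x)$, where $\psi$ belongs to the shared line. The vertex at the other end has the same expression. Near a face without an edge, $F_0^v=0$. In particular, $\operatorname{div}_xF^v_0=0$ near $\partial Q_a$.

Call a smooth product $u(x)g(y)$ *admissible* if $u$ has compact support in $\operatorname{int}Q_a$ and one of the following holds:

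- $\operatorname{supp}g\subset Z_v$;
- $\operatorname{supp}u\subset\operatorname{supp}\chi_i$ and $\operatorname{supp}g\subset Y_{v,i}$ for some $i$.

A finite sum of admissible scalar products with zero $y$-mean is the $y$-divergence of a finite sum of admissible vector products with zero $y$-mean. Indeed, fix $g_0\in C_c^\infty(Z_v)$ of integral one. Since $Z_v$ and $Y_{v,i}$ are connected, each $g-g_0\int g$ is the divergence of a test field in the relevant set. The mean of that field can be removed using the fields $\psi^+_{v,l}e_l$.

Applying this twice, we find such sums $F_1^v$ and $F_2^v$ with

$$\operatorname{div}_yF^v_1=-\operatorname{div}_xF^v_0,\qquad\operatorname{div}_yF^v_2=-\operatorname{div}_xF^v_1.$$

On $Q_a$, set $J_h(x)=\sum_{v=(a,s)}(F^v_0+hF^v_1+h^2F^v_2)(x,x/h)$. These pieces form a field $J_h\in C_c^\infty(D;\mathbb R^3)$, and as $h\to0$,

$$\operatorname{div}J_h=O(h^2),\qquad J_h\rightharpoonup w(z)+\sum_vU^v.\tag{3.9}$$

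Let $C_v\subset Q_a\times Y$ be the union of the sets $\operatorname{supp}\chi_i\times\overline Y_{v,i}$ and of the supports of $F_0^v,F_1^v,F_2^v$, with $J$ running through a basis of $X_0$. Two distinct sets $C_v,C_{v'}$ can meet only if $v$ and $v'$ are adjacent, and then only above their window. By Step 2, there is therefore a smooth function $\Phi(x,y)$ that equals $\varphi^v(x)$ near $C_v$ for every $v$.

Put $D_h=\{x\mid(x,x/h)\in\bigcup_vC_v\}$. Let $\sigma_h=\sigma_a$ on $D_h\cap Q_a$, and $\sigma_h=0$ elsewhere. On $\operatorname{supp}\chi_i$, the set $D_h$ is periodic with volume fraction close to $f_a$. Thus $\|\sigma_h-\theta\|_*$ is small for small $h$. Furthermore, Lemma 3.2, (3.8) and $\sigma_af_a=\theta_a$ give

$$\lim_{h\to0}R_{\sigma_h}(J_h)=\sum_v\frac1{\sigma_a}\int_{Q_a}\!\int_Y|F^v_0|^2\le(1+\varepsilon')N\sum_v\int_{Q_a}S_a^{-1}J^v\cdot J^v+\text{a small error}.\tag{3.10}$$

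*Step 5: Removing the divergence.* We carry the remaining error on thin rods; see [5] for a related repair in $L^1$. The function $d=\operatorname{div}J_h$ has integral zero and support in $D_h$. Bogovskiĭ's right inverse of the divergence [12, Section III.3] gives $W\in C_c^\infty(D;\mathbb R^3)$ with $\operatorname{div}W=d$ and $\|W\|\le C\|d\|_{L^2}=O(h^2)$.

Choose a smooth $1$-periodic function $\kappa$ of mean one with $0\le\kappa\le2h^{-3/2}$, which is nonzero on a fraction at most $h^{3/2}$ of the period. For $h'>0$, put

$$g(s)=\int_0^s\kappa(s'/h')\,ds',\qquad\Psi(x)=(g(x_1),g(x_2),g(x_3)),\qquad W'\cdot e_l=(W\cdot e_l)\circ\Psi\prod_{l'\ne l}g'(x_{l'}).$$

Note that $|g(s)-s|\le h'$. For $h'$ sufficiently small in terms of $h$, the field $W'$ has compact support in $D$. It vanishes outside a union of rods of volume $O(h^3)$, and $\|W'\|^2=O(h^{-3}h^4)=O(h)$. Also, $\operatorname{div}W'=(d\circ\Psi)\det\nabla\Psi$. Now use the identity

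$$d(x)-d(g(x_1),x_2,x_3)g'(x_1)=\partial_1\int_{g(x_1)}^{x_1}d(s,x_2,x_3)\,ds$$

successively in the three variables. It gives $d-\operatorname{div}W'=\operatorname{div}W''$, where $W''=O(h')$ for fixed $h$. The support of $W''$ lies in an $O(h')$-neighborhood $D_h'$ of the compact set $D_h$.

Define $TJ=J_h-W'-W''\in X$. Let $\sigma$ equal $\sigma_h$ on $D_h$, $\sigma_{\max}$ on the rest of $D_h'$ and of the rods, and zero elsewhere. The added volume is small, and $\sigma\ge c$ wherever $\sigma\neq0$. Hence (3.5), (3.6) and (3.8)–(3.10) give the three estimates in (3.3) that do not involve $E_i$.

For the remaining one, insert the components of $u_h=\Phi(x,x/h)$ in (2.1). If $h'$ is small, then $u_h$ coincides locally on $D'_h$ with some $\varphi^v$. On the rods, $\nabla u_h=O(h^{-1})$. By (3.7),

$$(K_\sigma E_i,E_i)\le\sigma_{\max}|D|(Cr/\rho)^2+O(h^3h^{-2}).$$

This proves (3.3). □

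**Theorem 3.1.** *Let $\theta\in\mathcal U_{ad}$, and let $K$ be an Ohm law satisfying (1.3) for some $S\in\mathcal S(\theta)$. Then $(\theta,K)$ is attainable in both modes.*

*Proof.* We first simplify the data, using that attainability is preserved under limits. Adding a pointwise multiple of $\theta I-S$ to $S$, we arrange that $\operatorname{tr}S=2\theta$. A convex combination of $(\theta,S,K)$ with $(\sigma_{\max},\frac23\sigma_{\max}I,0)$ makes $S$ uniformly positive.

We have $K=\sum_kJ_k\otimes J_k$, where the $J_k\in X$ are the images of an orthonormal basis under $K^{1/2}$. Truncating, we may assume that the sum has $m$ terms. Let $G=(\int_DS^{-1}J_k\cdot J_l)_{k,l}$. Inserting $A=S^{-1}\sum\xi_kJ_k$ in (1.3) gives $G^2\le G$, so $G\le I$. By uniform approximation and a slight scaling of the $J_k$, we may assume that $(\theta,S)$ takes finitely many values and still $G\le I$.

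Next, choose a sequence $W_n\in X$ that is orthonormal, and orthogonal to the $J_k$, for the scalar product of $R_S$. The fields $J_k+\sum_l((I-G)^{1/2})_{kl}W_{n+l}$ have Gram matrix $I$ and converge weakly to $J_k$. We may thus assume that $G=I$.

Apply Lemma 3.1 in $D$ to $\hat S=S/\theta$ and $A_k=\hat S^{-1}J_k$. It gives $J^n_k\in X$ with $J^n_k-P_nA_k\to0$ and $J^n_k\rightharpoonup J_k$. For $\delta\in(0,1)$, the tensor field $S_n=\theta((1-\delta)P_n+\frac{2\delta}3I)$ satisfies the hypotheses of Proposition 3.1, and

$$G'_n:=\Big(\int_D\frac{J^n_k\cdot J^n_l}\theta\Big)_{k,l}\to I,\qquad G_n:=\Big(\int_DS_n^{-1}J^n_k\cdot J^n_l\Big)_{k,l}\to\frac{I}{1-\delta/3}.$$

For large $n$, the $J_k^n$ are linearly independent. The proposition gives an attainable pair $(\theta,K_n)$ with $K_n=\sum b^n_{kl}J^n_k\otimes J^n_l$ and $b^n$ symmetric. Maximizing over $J$ in (3.2) yields $b^n\ge G_n^{-1}$. Inserting $A=\theta^{-1}\sum\xi_kJ^n_k$ in (2.4) yields $b^n\le(G_n')^{-1}$.

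Every weak limit $K'$ of the $K_n$ therefore satisfies $(1-\delta/3)K\le K'\le K$. Letting $\delta\to0$ completes the proof. □

## 4 The trace bound for compact laws

We show that a medium with a compact law cannot carry three independent currents more efficiently than a mixture of plates. For $A\in\mathbb R^{3\times m}$, let $\nu(A)^2$ be the sum of the two largest eigenvalues of $AA^T$. With the Frobenius product and norm,

$$A:P\le\nu(A)|P|\ \text{ if }\operatorname{rank}P\le2,\qquad\nu(A)^2=\max_{0\le S\le I,\ \operatorname{tr}S\le2}SA:A.\tag{4.1}$$

The next lemma is a quantitative form, for the divergence, of an inequality of Gennaioli and Rindler [13, Proposition 3.1]. The use of the heat flow and of the quotient $P$ below is also found in their work. We include a proof of the version we need.

**Lemma 4.1.** *For $A\in\mathbb R^{3\times m}$ and $\varepsilon>0$, there are $\alpha\in(0,1)$ and $c>0$ with the following property. If $Z\in L^1(Y;\mathbb R^{3\times m})$ is divergence-free and $A:\int Z\ge(\nu(A)+3\varepsilon)\int|Z|$, then*

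$$\int_Y|Z|^{1-\alpha}\ge c\Big(\int_Y|Z|\Big)^{1-\alpha}.$$

*Proof.* Assume that $\int|Z|=1$. For $t>0$, let

$$\rho=e^{t\Delta}|Z|,\qquad P=\rho^{-1}e^{t\Delta}Z,\qquad\ell=\log\rho,\qquad w=A:P-\nu(A)-2\varepsilon+\varepsilon|P|^2 .$$

Then $|P|\le1$ and $w\le|A|$. Where $w\ge0$, (4.1) confines $P$ to a compact set of matrices of rank three. Since $P^T\nabla\ell=-\operatorname{div}P$, we have $|\nabla\ell|\le C_1|\nabla P|$ there, with $C_1=C_1(A,\varepsilon)$. Direct computation gives

$$(\partial_t-\Delta)w=2\nabla\ell\cdot\nabla w-2\varepsilon|\nabla P|^2,\qquad(\partial_t-\Delta)\rho^{1-\alpha}=\alpha(1-\alpha)\rho^{1-\alpha}|\nabla\ell|^2 .$$

Integrating by parts, we obtain

$$\begin{aligned}\frac d{dt}\int\rho^{1-\alpha}w_+^2&=\int_{\{w>0\}}\rho^{1-\alpha}\big[-2|\nabla w|^2+4\alpha w\nabla\ell\cdot\nabla w+\alpha(1-\alpha)w^2|\nabla\ell|^2-4\varepsilon w|\nabla P|^2\big]\\&\le\int\rho^{1-\alpha}w_+\big[(2\alpha^2+\alpha)C_1^2|A|-4\varepsilon\big]|\nabla P|^2 .\end{aligned}$$

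This is nonpositive for small $\alpha$. As $t\to\infty$, we have $\rho\to1$, and $w$ tends to a constant not less than $\varepsilon$. Comparison with $t\to0$ gives $\varepsilon^2\le|A|^2\int|Z|^{1-\alpha}$. □

Let $Q=(0,1)^3$, and let $U$ be $D$ or $Q$. We consider conductivities $0\le\sigma_n\le\sigma_{\max}$ on $U$, with $K_{\sigma_n}$ defined on $U$, and fields $Z_n\in L^2(U;\mathbb R^{3\times m})$ such that

$$\sup_n\int_U\Big(\frac{|Z_n|^2}{\sigma_n}+|\operatorname{div}Z_n|\Big)<\infty.\tag{4.2}$$

Put $\mathbf q_n=(Z_n,\ |Z_n|,\ |Z_n|^2/\sigma_n,\ 1_{\{Z_n\ne0\}})$. A constant quadruple $(B,a,e,v)$ is called *tangent* if there are such sequences on $Q$ with

$$K_{\sigma_n}\rightharpoonup0,\qquad\operatorname{div}Z_n\to0\text{ in }L^1(Q),\qquad\mathbf q_n\rightharpoonup(B,a,e,v)\text{ as measures on }\overline Q .$$

**Lemma 4.2.** *Assume (4.2). Suppose that $K_{\sigma_n}\rightharpoonup K$ with $K$ compact, and that $\mathbf q_n$ converges in the sense of measures. Then the Lebesgue density of the limit is tangent at almost every point of $U$.*

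*Proof.* We may assume that $|\operatorname{div}Z_n|$ also converges as a measure. Almost every $x$ is a Lebesgue point of all the densities, and a point where the singular parts have density zero. Fix such an $x$, and consider $\sigma_n(x+r\,\cdot)$ and $Z_n(x+r\,\cdot)$ on $Q$. We use radii for which the limit measures do not charge $\partial(x+rQ)$.

Let first $n\to\infty$ and then $r\to0$. The rescaled quadruples converge to the density at $x$. The $L^1$-norms of the divergences tend to zero, since rescaling contributes a factor $r$.

For $E\in L^2(Q;\mathbb R^3)$, put $E_r=r^{-3/2}E((\cdot-x)/r)$, extended by zero. By (2.1),

$$\limsup_{n\to\infty}\,(K_{\sigma_n(x+r\cdot)}E,E)\le(KE_r,E_r).$$

The right-hand side tends to zero, because $E_r\rightharpoonup0$ and $K$ is compact. A diagonal choice over a countable dense set of fields $E$ completes the proof. □

**Proposition 4.1.** *Every tangent quadruple satisfies $A:B\le\nu(A)a$ for all $A\in\mathbb R^{3\times m}$.*

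*Proof.* Suppose not. Then there are $A$ and $\varepsilon>0$ such that some tangent quadruple satisfies

$$\mathcal L(B,a,e,v):=A:B-\nu(A)a-\varepsilon(e+v)>0.$$

Call such tangent quadruples *bad*. The constants below are uniform over all of them.

*Step 1: Bad quadruples occupy a definite volume.* We have $|B|\le a\le(\sigma_{\max}ev)^{1/2}$. For a bad quadruple, $\varepsilon e\le|A|a$. Thus $e\le Cv$ and $0<a\le Cv$, and consequently $A:B\ge(\nu(A)+\varepsilon/C)a$.

We make $Z_n$ periodic and divergence-free as in [10]. For $\zeta\in C_c^\infty(Q)$, the divergence of the periodic field $B+\zeta(Z_n-B)$ tends to zero in $W^{-1,6/5}(Y)$. Its gradient part therefore tends to zero in $L^{6/5}$. Letting $\zeta\uparrow1$ slowly and using the $L^2$-bound on $Z_n$, we obtain periodic divergence-free fields at $L^1$-distance $o(1)$ from $Z_n$. Lemma 4.1 and Hölder's inequality give

$$c\,a^{1-\alpha}\le\liminf_n\int_Q|Z_n|^{1-\alpha}\le a^{1-\alpha}v^\alpha .$$

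Hence the infimum $v_*$ of $v$ over all bad quadruples is positive. Moreover, $|B|\le C$ and $A:B-\nu(A)|B|\ge\varepsilon v_*$. By (4.1), $B$ has rank three and a uniformly bounded right inverse $B^+$.

*Step 2: An almost minimal quadruple cannot be split.* Let $\eta>0$, and take a bad quadruple with $v<v_*+\eta$. Put $E(x)=(0,x_1,0)$. Since $K_{\sigma_n}\rightharpoonup0$, there are smooth $\varphi_n$ with $\int_Q\sigma_n|E-\nabla\varphi_n|^2\to0$. Let $u_n=\exp(\mathrm i\varphi_n)$.

Along a subsequence, the images of $\mathbf q_n\,dx$ under $x\mapsto(x,u_n(x))$ converge to a measure $dx\otimes\mathbf q_x$ on $\overline Q\times\mathbb S^1$. Here $\mathbf q_x=(B_x,a_x,e_x,v_x)$ has total mass $(B,a,e,v)$ for a.e. $x$.

For smooth $g:\mathbb S^1\to[0,1]$, the fields $g(u_n)Z_n$ satisfy (4.2), because $\int|Z_n||\nabla\varphi_n|$ is bounded. By Lemma 4.2, for a.e. $x$ there is a tangent quadruple

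$$\Big(\int g\,dB_x,\ \int g\,da_x,\ \int g^2\,de_x,\ v'\Big)\qquad\text{with }v'\le v_x(\operatorname{supp}g).$$

For each half-open dyadic arc $I$, choose smooth $g_k$ such that both $g_k$ and $1_{\operatorname{supp}g_k}$ converge pointwise to $1_I$. Only countably many functions are involved. Hence, for a.e. $x$ and every such arc,

$$\mathcal L(\mathbf q_x(I))>0\quad\Longrightarrow\quad v_x(I)\ge v_* .$$

Since $\mathcal L$ is linear, repeated bisection produces nested arcs on which it is positive. Their intersection has $v_x$-measure at least $v_*$, so it is a single point $t_x$, and $v_x(\mathbb S^1\setminus\{t_x\})\le\eta$. By the Cauchy–Schwarz inequality, $|B_x|(\mathbb S^1\setminus\{t_x\})\le C\sqrt\eta$. The weak limit $W=\int t\,dB_x(t)$ of $u_nZ_n$ therefore satisfies

$$|W(x)-t_xB|\le C\sqrt\eta\quad\text{for a.e. }x.\tag{4.3}$$

*Step 3: Contradiction.* The obstruction is of Frobenius type, in the spirit of [1]. We have $\operatorname{div}(u_nZ_n)=\mathrm iu_nZ_n^TE+o(1)$ in $L^1$, so $\operatorname{div}W=\mathrm iW^TE$. Write $WB^+=f_\eta I+\Theta_\eta$ with $f_\eta=\frac13\operatorname{tr}(WB^+)$. By (4.3), both $|\Theta_\eta|$ and $\big||f_\eta|-1\big|$ are at most $C\sqrt\eta$. Thus, as $\eta\to0$,

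$$\nabla f_\eta-\mathrm if_\eta E=-\operatorname{div}\Theta_\eta+\mathrm i\Theta_\eta^TE\to0\quad\text{in }H^{-1}(Q).$$

Any weak $L^2$-limit $f$ of the $f_\eta$ solves $\nabla f=\mathrm ifE$ and is therefore smooth. Taking the curl gives $f\operatorname{curl}E=0$, so $f=0$. It follows that $f_\eta$, $f_\eta E$ and $\nabla f_\eta$ tend to zero in $H^{-1}(Q)$. Nečas' inequality [14, Chapter I],

$$\|f_\eta\|_{L^2}\le C(\|f_\eta\|_{H^{-1}}+\|\nabla f_\eta\|_{H^{-1}}),$$

now contradicts $|f_\eta|\to1$. □

**Theorem 4.1.** *Let $\theta\in\mathcal U_{ad}$, and let $K$ be a compact Ohm law. The following statements are equivalent.*

1. *There are $\sigma_n\in\mathcal U_{ad}$ with $\sigma_n\rightharpoonup\theta$ and $K_{\sigma_n}\rightharpoonup K$.*
2. *Condition (1.3) holds for some $S\in\mathcal S(\theta)$.*
3. *The pair $(\theta,K)$ is attainable in both modes.*

*Proof.* In view of Theorem 3.1, only (1) ⇒ (2) remains. Let $A$ be a matrix field with columns $A_1,\dots,A_m\in H$, and let $Z_n$ have columns $K_{\sigma_n}A_k$. Then $\operatorname{div}Z_n=0$, and (2.1) gives

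$$\int_D|Z_n|^2/\sigma_n\to q:=\sum_k(KA_k,A_k).$$

Along a subsequence, Lemma 4.2 and Proposition 4.1 apply at almost every point. They yield

$$q=\lim_n\int_DA:Z_n\le\lim_n\int_D\nu(A)|Z_n|\le q^{1/2}\Big(\int_D\theta\,\nu(A)^2\Big)^{1/2}.$$

By (4.1), this means that

$$\sum_k(KA_k,A_k)\le\max_{S\in\mathcal S(\theta)}\sum_k\int_DSA_k\cdot A_k.\tag{4.4}$$

As $S$ runs through $\mathcal S(\theta)$, the vectors $(\int_D SA_k\cdot A_k-(KA_k,A_k))_{k\le m}$ form a compact convex set. If this set missed the nonnegative orthant, we could separate the two by weights $\lambda_k\ge0$. That would contradict (4.4) for the fields $\sqrt{\lambda_k}A_k$.

Hence any finite number of the inequalities in (1.3) hold for a common $S$. The weak\* compactness of $\mathcal S(\theta)$ gives one $S$ for all of them. □

Let $K_{\max}$ denote the law of the solid metal $\sigma\equiv\sigma_{\max}$. It is $\sigma_{\max}$ times the orthogonal projection onto $X$.

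**Corollary 4.1.** *Every Ohm law $K\le\frac23K_{\max}$ is a weak limit of laws $K_{\sigma_n}$ with $\sigma_n\in\{0,\sigma_{\max}\}$. For every $c>2/3$, some Ohm law $K\le cK_{\max}$ of finite rank lies outside the weak closure of $\{K_\sigma\mid\sigma\in\mathcal U_{ad}\}$.*

*Proof.* For the first assertion, take $\theta=\sigma_{\max}$ and $S=\frac23\sigma_{\max}I$ in Theorem 3.1.

Suppose that the second fails. Apply Theorem 4.1 to finite-rank laws increasing to $cK_{\max}$, and take a weak\* limit of the resulting tensor fields. We obtain $S$ with $\operatorname{tr}S\le2\sigma_{\max}$ and $c\sigma_{\max}\|J\|^2\le\int_DSJ\cdot J$ for all $J\in X$. For $\psi\in C_c^\infty(D)$, insert

$$J=\operatorname{curl}(n^{-1}\psi\sin(nx_2)e_3)=\psi\cos(nx_2)e_1+O(1/n).$$

Letting $n\to\infty$ gives $S_{11}\ge c\sigma_{\max}$. The other diagonal entries obey the same bound, so $3c\le2$, a contradiction. □

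## 5 Exact relaxation

We return to the state equation.

**Lemma 5.1.** *For every Ohm law $K$, problem (2.3) has a unique solution, and this solution is divergence-free. If $K_n\rightharpoonup K$, then $y(K_n)\to y(K)$ strongly in $V$.*

*Proof.* Since $\int_DKv\cdot\overline v$ is real, the Lax–Milgram lemma gives a unique solution, with a bound independent of $K$. Test with $\nabla\varphi$, where $\varphi\in H^1_0(\Omega)$ solves $\Delta\varphi=\operatorname{div}y$. As $Ky$ and $j$ are divergence-free, this gives $\operatorname{div}y=0$.

Any subsequence of $y_n=y(K_n)$ has a further subsequence that converges to some $y$, weakly in $V$ and strongly in $L^2$. Then $K_ny_n\rightharpoonup Ky$, so $y=y(K)$. The convergence is strong, because $\mathfrak a(y_n,y_n)=\operatorname{Re}\int j\cdot\overline{y_n}\to\mathfrak a(y,y)$. □

**Definition 5.1.** The *relaxed feasible set* $\mathcal R$ consists of the pairs $(y,\theta)\in V\times\mathcal U_{ad}$ for which there are $J_1,J_2\in X$ with

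$$\operatorname{curl}\mu^{-1}\operatorname{curl}y+\mathrm i\omega(J_1+\mathrm iJ_2)=j,\qquad\operatorname{div}y=0\qquad\text{in }\Omega,\tag{5.1}$$
$$(y_k,J_l)=(y_l,J_k)\quad\forall k,l,\qquad R_\theta(J_\xi)\le(y_\xi,J_\xi)\quad\forall\xi\in\mathbb R^2.\tag{5.2}$$

Here $y=y_1+\mathrm iy_2$, $y_\xi=\sum\xi_ky_k$ and $J_\xi=\sum\xi_kJ_k$. Condition (5.2) is a restatement of (1.2).

**Theorem 5.1.** *For $(y,\theta)\in V\times\mathcal U_{ad}$, the following statements are equivalent.*

1. *There are $\sigma_n\in\mathcal U_{ad}$ with $\sigma_n\rightharpoonup\theta$ in $L^2(D)$ and $y(\sigma_n)\rightharpoonup y$ in $V$.*
2. *$(y,\theta)\in\mathcal R$.*
3. *In each of the modes (M1) and (M2), there is a sequence $\sigma_n$ approximating $\theta$ such that $y(\sigma_n)\to y$ strongly in $V$.*

*Proof.* Clearly (3) implies (1). Assume (1). Along a subsequence, $K_{\sigma_n}\rightharpoonup K$. By Lemma 5.1, $y=y(K)$, and (5.1) holds with $J_k=Ky_k$. The symmetry of $K$ gives the first part of (5.2). By (2.4), for every $A\in H$,

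$$2(J_\xi,A)-\int_D\theta|A|^2\le2(Ky_\xi,A)-(KA,A)\le(Ky_\xi,y_\xi).$$

The supremum of the left-hand side over $A$ is $R_\theta(J_\xi)$. This proves (2).

Assume (2). After an orthogonal change of the variable $\xi$, we may suppose that $(y_k,J_l)=\lambda_k\delta_{kl}$. By (5.2), $\lambda_k\ge0$, and $J_k=0$ whenever $\lambda_k=0$. The Ohm law

$$K=\sum_{\lambda_k>0}\lambda_k^{-1}J_k\otimes J_k$$

satisfies $Ky_k=J_k$, so $y=y(K)$.

Let $P(x)$ be the orthogonal projection onto the span of $J_1(x)$ and $J_2(x)$. Its rank is at most two, and therefore $S=\theta P$ belongs to $\mathcal S(\theta)$. Given $A\in H$, put $\xi_k=(J_k,A)/\lambda_k$ if $\lambda_k>0$, and $\xi_k=0$ otherwise. Then $(KA,A)=(J_\xi,A)=(y_\xi,J_\xi)$, and hence

$$(KA,A)^2=(J_\xi,PA)^2\le R_\theta(J_\xi)\int_D\theta|PA|^2\le(KA,A)\int_DSA\cdot A.$$

Thus (1.3) holds. Theorem 3.1 and Lemma 5.1 give (3). □

**Corollary 5.1.** *The functional $F$ attains its minimum on $\mathcal R$, and this minimum equals the infimum of (P). Every minimizing sequence of (P) has a subsequence converging strongly in $V\times L^2(D)$ to a minimizer on $\mathcal R$. Every minimizer on $\mathcal R$ is such a limit.*

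*Proof.* By Theorem 5.1 in mode (M1), every point of $\mathcal R$ is a strong limit of feasible pairs. Hence $F\ge\inf(\mathrm P)$ on $\mathcal R$.

Along a subsequence of a minimizing sequence, $\sigma_n\rightharpoonup\theta$ and $K_{\sigma_n}\rightharpoonup K$. Then $y(\sigma_n)\to y=y(K)$ in $V$, and $(y,\theta)\in\mathcal R$. Lower semicontinuity gives $F(y,\theta)\le\inf(\mathrm P)$, so equality holds. It follows that $\|\sigma_n\|_{L^2}\to\|\theta\|_{L^2}$, and the controls converge strongly. The last assertion follows again from mode (M1). □

**Example 5.1.** Replace $\sigma^2$ in $F$ by $(\sigma-\sigma_d)^2$, as in [25, Section 5.1]. Take $\sigma_d=\sigma_{\max}$ and $y_d=y(0)$, and assume that $K_{\max}y(0)\ne0$. The pair $(y(0),\sigma_{\max})$ lies in $\mathcal R$, with $J=0$, so the infimum is zero. It is not attained by any control, because $y(\sigma_{\max})\neq y(0)$.

### 5.1 Several sources and frequencies

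Consider $q$ divergence-free sources, each with its own frequency. For each of them, let a field in $V$ and currents in $X$ satisfying (5.1) be given. List all real and imaginary parts as $y_k$ and $J_k$, $k\le2q$, and set

$$M=\big((y_k,J_l)\big)_{k,l},\qquad G=\sigma_{\max}^{-1}\big((J_k,J_l)\big)_{k,l}.$$

We call the family *reachable* if a single sequence in $\mathcal U_{ad}$ produces states converging in $V$ to all $q$ fields.

**Corollary 5.2.** *If the family is reachable, then $M$ is symmetric and $M\ge G$. If $M$ is symmetric and $M\ge\frac32G$, then the family is reachable, even with $\sigma_n\in\{0,\sigma_{\max}\}$. No constant smaller than $3/2$ guarantees reachability for all $q$.*

*Proof.* The first two assertions follow as in Theorem 5.1, now with $\xi\in\mathbb R^{2q}$, $\theta=\sigma_{\max}$ and $S=\frac23\sigma_{\max}I$.

Let $c>2/3$, and let $K\le cK_{\max}$ be the law outside the closure given by Corollary 4.1. By the first part of the proof of Theorem 5.1, every finite family of its states has a symmetric matrix $M\ge c^{-1}G$. Suppose that all these families were reachable. Fix $\omega$, and diagonalize over a dense sequence of divergence-free sources. By Lemma 5.1, we obtain a law $K'$ in the closure with the same state as $K$ for every source. Hence $K-K'$ vanishes on all these states.

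The states are dense among the divergence-free fields in $L^2(\Omega;\mathbb C^3)$. Indeed, the adjoint of the solution operator is the solution operator for $-\omega$, which is injective. Thus $K=K'$ on $X$. Both vanish on $X^\perp$, so $K=K'$, a contradiction. □
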